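# Dyadic Block L-BFGS: Semidefinite Programs with $m\ge n^{3/2}$ for the Price of Polylogarithmically Many Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that block BFGS can track a drifting $m\times m$ Hessian with a near-optimal number of Hessian-vector products, whatever its condition number. Suppose each of $T$ steps changes the Hessian by at most a factor 2, and by at most $\rho\in[1,\sqrt m]$ in the affine-invariant Frobenius distance. Then $\tilde O(m+T\rho\sqrt m)$ products suffice, and $\Omega(T\rho\sqrt m)$ are necessary once $T\ge10\sqrt m/\rho$.

We then steer an interior point method so that its Hessian drifts slowly. Consider a semidefinite program with $m$ variables, matrices of order $n$, $N$ nonzeros, a bounded feasible set and a known interior point. Our randomized method solves it to high accuracy in
$$\tilde O\big((m+\sqrt n\,m^{2/3})(n^{2.38}+N)+m^{2.38}\big)$$
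exact arithmetic operations. For $m\ge n^{3/2}$ this is, up to logarithms, the cost of forming one Hessian column by column and inverting it, with matrix multiplication exponent 2.38.

## 1. Problem

We consider the semidefinite program (SDP)
$$\mathrm{opt}\overset{\rm def}{=}\min_{x\in\mathbb R^m}c^Tx\quad\text{subject to}\quad S(x)\overset{\rm def}{=}A_0+\mathcal Ax\succeq0,\qquad \mathcal Ax\overset{\rm def}{=}\sum_{i=1}^mx_iA_i.\tag{1}$$
The $A_i$ are symmetric $n\times n$ matrices with $N$ nonzeros in total, and $c\neq0$. We take $m\ge2$ and $A_1,\dots,A_m$ linearly independent, so $m\le n^2$. The case of interest is **$m$ much larger than $n$**.

A *dual solution* is a matrix $X\succeq0$ with $\langle A_i,X\rangle=c_i$ for $i=1,\dots,m$. It certifies that $c^Tx-\mathrm{opt}\le\langle X,S(x)\rangle$.

We count exact real operations, including square roots and Gaussian draws. The notation $\tilde O$ hides powers of logarithms of the dimensions, the number of steps, the inverse accuracy, the inverse failure probability and the radius $R$ of Assumption 2.

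## 2. Variable Metrics on the Central Path

Interior point methods solve (1) in $\tilde O(\sqrt n)$ Newton steps. Each step uses the Hessian $G(x)$ of the barrier $F(x)=-\log\det S(x)$. Forming $G(x)$ column by column and inverting it takes
$$O\big(m(n^{2.38}+N)+m^{2.38}\big)\tag{2}$$
operations. Stochastic block BFGS [1] suggests keeping an estimate $H_t\approx G(x_t)^{-1}$ instead, and correcting it with a few Hessian-vector products.

**Challenge:** Prove that sketches can keep up with a moving Hessian along the whole path, at a total cost close to (2).

**Novelty:** We give a limited-memory block BFGS scheme that tracks matrices of bounded drift at the optimal rate, up to logarithms (Theorems 1 and 2). We then add a small volumetric term to $F$. It keeps the iteration count at $\tilde O(\sqrt n)$ but limits the drift of $G$. For $m\ge n^{3/2}$, under Assumption 2, the entire solve costs (2) up to logarithms (Theorem 3).

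**Earlier work.** The block update, its limited-memory form and self-conditioning sketches are taken from [1, 2]. Such updates precondition sequences of linear systems in [3, 4]. Local rates for randomized BFGS appear in [5, 6, 7], and [8] reuses a curvature model that is refreshed in blocks.

The fastest general SDP bounds known to us come from cutting planes [9, 10] and from low-rank updates of the slack matrix [11, 12]. The method of [12] already takes matrix multiplication time when $m=\Omega(n^2)$. Section 7 compares these bounds with ours.

Several tools are borrowed.

- The combined volumetric and logarithmic barrier is due to Vaidya [13], and for SDP to [14, 15]. There it saves iterations when $m<n$. We use it to slow down the Hessian, mainly when $m>n$.
- Leverage-weighted and Frobenius measures of Hessian change appear in [16, 17].
- Postponed updates and binary schedules are used for linear programming in [18, 19].
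- Lemma 1 adapts the randomized power scheme of [20]. Estimating leverage by random vectors follows [21].

## 3. Sketching the Barrier Hessian

Let $S(x)=LL^T$ be the Cholesky factorization and put $Z_x(h)\overset{\rm def}{=}L^{-1}(\mathcal Ah)L^{-T}$. Then $h^TG(x)h=\|Z_x(h)\|_F^2$.

**Fact:** The vector $G(x)h=\mathcal A^*\big(S^{-1}(\mathcal Ah)S^{-1}\big)$ costs $O(n^{2.38}+N)$ operations.

For the SDP, a *product* means any computation of this kind: $O(1)$ applications of $\mathcal A$ and $\mathcal A^*$, and $O(1)$ multiplications or factorizations of $n\times n$ matrices.

Suppose $H$ is an old estimate of $G^{-1}$, possibly very wrong in a few directions, and $H'$ is a recent one. We use the sketch
$$D=(HG-I)^p\,\Omega,\qquad\Omega\in\mathbb R^{m\times q}\text{ with independent }\mathcal N(0,H')\text{ columns}.\tag{3}$$
The self-conditioning start $\Omega$ gives every direction comparable weight in the metric $G$. The filter then amplifies the directions in which $H$ is wrong. Linearly dependent columns of $D$ are discarded.

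## 4. Block BFGS Update

With $Y=GD$ and $\Delta=(D^TY)^{-1}$, the update of [1] is
$$H_+=D\Delta D^T+(I-D\Delta Y^T)H(I-Y\Delta D^T).\tag{4}$$
Let $E=G^{1/2}HG^{1/2}-I$, define $E_+$ likewise, and let $P$ be the orthogonal projector onto the range of $G^{1/2}D$. Multiplying (4) on both sides by $G^{1/2}$ gives
$$E_+=(I-P)E(I-P).\tag{5}$$

The update also transports samples. If $z\sim\mathcal N(0,H)$ and $\xi\sim\mathcal N(0,\Delta)$ are independent, then
$$(I-D\Delta Y^T)z+D\xi\sim\mathcal N(0,H_+).\tag{6}$$

## 5. Dyadic Block L-BFGS

We store one exact inverse, its Cholesky factor, and a stack of triples $(D,Y,\Delta)$. Products with $H_t$ are computed by the two-loop recursion of [1], and samples by (6).

Ordinary L-BFGS forgets its oldest triple. We forget the *newest* triples and replace them by one wider triple. Given a drift bound $\rho\ge1$, set
$$M=\lceil\log_2m\rceil,\qquad\theta=\frac1{6M},\qquad q_j=\Big\lceil\frac{4^j\rho^2}{\theta^2}\Big\rceil,\qquad J=\min\{j\ge0:q_j\ge m\}\le M.$$

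> **Algorithm 1** Dyadic Block L-BFGS, step $t$
>
> **inputs:** products with $G_t$, drift bound $\rho$, degree $p$.
>
> **if** $2^J$ divides $t$, including $t=0$:
> 1. Compute $H_t=G_t^{-1}$ from $m$ products and empty the stack.
>
> **else:**
> 1. Let $2^j$ be the largest power of 2 dividing $t$, and let $s=t-2^j$.
> 2. Form $D$ by (3) with $G=G_t$, $H=H_s$, $H'=H_{t-1}$ and $q=q_j$.
> 3. Remove the triples created after time $s$, and push $(D,Y,\Delta)$.
>
> **output** $H_t$, in implicit form.

The stack at time $t$ has one triple for each binary digit 1 of $t\bmod2^J$, so at most $M$ triples. The stack of $H_s$ is a prefix of that of $H_{t-1}$, so both matrices are available.

## 6. Algorithm

We follow the central path of
$$\Psi(x)\overset{\rm def}{=}400\big(F(x)+\gamma V(x)\big),\qquad V(x)\overset{\rm def}{=}\tfrac12\log\det G(x),\qquad\gamma\overset{\rm def}{=}\min\{n/m,\;m^{-1/3}\}.$$
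Note that $1\le\gamma m\le n$. Algorithm 1 tracks $G=\nabla^2F$, not $\nabla^2\Psi$.

The derivatives of $V$ involve the *leverage matrix*
$$W\overset{\rm def}{=}\sum_{i=1}^mQ_i^2,\qquad Q_i\overset{\rm def}{=}Z_x(G^{-1/2}e_i).$$
The $Q_i$ are orthonormal in the trace inner product, so $\mathbf{Tr}\,W=m$. For a unit vector $u$, Bessel's inequality gives $u^TWu=\sum_{a,i}\langle Q_i,e_au^T\rangle^2\le n$. Therefore $U\overset{\rm def}{=}I+\gamma W$ satisfies
$$\mathbf{Tr}\,U\le2n,\qquad I\preceq U\preceq\kappa I,\qquad\kappa\overset{\rm def}{=}1+\gamma\min\{m,n\}.\tag{7}$$

We estimate $U$ with a second self-conditioning sketch. Given $H\approx G^{-1}$, draw independent $z_1,\dots,z_b\sim\mathcal N(0,H)$ and set
$$v_k=\sum_{i=0}^p\binom{-1/2}{i}(HG-I)^iz_k,\qquad\hat U=I+\frac{\gamma m}b\sum_{k=1}^b\frac{Z_x(v_k)^2}{\|Z_x(v_k)\|_F^2}.\tag{8}$$
Define a vector $g$ and a symmetric matrix $B$ by
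$$g^Th=-400\,\mathbf{Tr}\big(\hat UZ_x(h)\big),\qquad h^TBh=\mathbf{Tr}\big(\hat UZ_x(h)^2\big).\tag{9}$$
Computing $g$, or applying $B$ to a vector, takes one product.

Chebyshev approximation gives a polynomial $\pi$ of degree $O(\sqrt\kappa)$ with $\frac12\le\lambda\pi(\lambda)\le1$ on $[\frac12,3\kappa]$. Our variable metric is
$$K=\tfrac1{2400}\,\pi(HB)H.\tag{10}$$
It is only ever applied to a vector. Finally, put
$$\nu=800n,\qquad\alpha=5\cdot10^{-5},\qquad|u|_*=\big(u^TG(0)^{-1}u\big)^{1/2}.$$

> **Algorithm 2** Block L-BFGS Interior Point Method
>
> **inputs:** problem (1), radius $R$, accuracy $\varepsilon$, degree $p$, sample size $b$.
>
> **initiate:** $x_0=0$, $\rho=\gamma^{-1/2}$, Phase I.
>
> **for** $t=0,1,2,\dots$ **do**
> 1. Obtain $H_t$ from Algorithm 1 with $G_t=G(x_t)$.
> 2. Define $\hat U_t,g_t,B_t,K_t$ by (8)–(10). If $t=0$, set $\ell_0=-g_0$.
> 3. If in Phase II and $|\ell_t|_*\ge2\nu/\varepsilon$, leave the loop.
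> 4. Set $x_{t+1}=x_t-K_t(\ell_t+g_t)$.
> 5. Apply the one rule that fits:
>    - In Phase I with $|\ell_t|_*>\alpha/R$, set $\ell_{t+1}=(1-\alpha/\sqrt\nu)\ell_t$.
>    - In Phase I otherwise, set $\ell_{t+1}=\alpha c/(R|c|_*)$ and enter Phase II.
>    - In Phase II, set $\ell_{t+1}=(1+\alpha/\sqrt\nu)\ell_t$.
>
> **end for**
>
> Write $\ell_t=\tau c$. Form $B_t$, solve $400B_th=-(\ell_t+g_t)$, and let $Z=Z_{x_t}(h)$.
>
> **output** $x_t$ and $X=\frac{400}\tau L^{-T}\big(\hat U_t-\tfrac12(\hat U_tZ+Z\hat U_t)\big)L^{-1}$, where $S(x_t)=LL^T$.

## 7. Comparison of Running Times

The last three columns give the exponent of $n$ when $N\le n^{2.38}$, taking the matrix multiplication exponent $\omega$ to be 2.38 throughout.

| Method | Operations, up to subpolynomial factors | $m=n^{1.5}$ | $m=n^{1.75}$ | $m=n^{1.9}$ |
|---|---|---|---|---|
| Cutting planes [9, 10] | $m(N+n^\omega+m^2)$ | 4.50 | 5.25 | 5.70 |
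| Jiang et al. [11] | $\sqrt n\,(mn^2+m^\omega+n^\omega)$ | 4.07 | 4.67 | 5.02 |
| Huang et al. [12] | $\sqrt n\,(m^2+n^4)+m^\omega+n^{2\omega}$ | 4.76 | 4.76 | 4.76 |
| **Theorem 3** | $(m+\sqrt n\,m^{2/3})(n^{2.38}+N)+m^{2.38}$ | **3.88** | **4.17** | **4.52** |

For such $N$, our bound is polynomially smaller than the other three throughout $n^{1.25}\le m\le n^{1.99}$, even if they are evaluated at $\omega=2.371$.

The bounds of [11, 12] also hold for dense data. For dense data and $m\ge n^{1.75}$, Theorem 3 gives $\tilde O(n^2m^{1.38})$, which is smaller up to $m=n^{1.98}$.

These are worst-case bounds, and specially structured problems can be cheaper. We report no numerical tests.

## 8. Convergence

Below, $\|\cdot\|$ is the spectral norm and $C$ is a sufficiently large absolute constant.

### 8.1 Tracking

For positive definite matrices, let
$$\mathrm{dist}(G,G')=\|\log(G^{-1/2}G'G^{-1/2})\|_F.$$
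This is the geodesic distance for the length element $\|G^{-1/2}(dG)G^{-1/2}\|_F$ [22, Chapter 6]. We call $H$ *accurate* for $G$ if $\frac12G^{-1}\preceq H\preceq\frac32G^{-1}$.

**Assumption 1.** *The $m\times m$ matrices $G_0,\dots,G_T$ are positive definite, and for some known $\rho\in[1,\sqrt m]$,*
$$\tfrac12G_{t-1}\preceq G_t\preceq2G_{t-1},\qquad\mathrm{dist}(G_{t-1},G_t)\le\rho.$$
*The matrix $G_t$ may depend on all random draws made before step $t$.*

**Lemma 1.** *Let $q<m$, $\frac14G^{-1}\preceq H'\preceq3G^{-1}$ and $p\ge C\theta^{-1}\log(m/\delta)$. With probability at least $1-\delta$, the update (4) with the sketch (3) satisfies*
$$\|E_+\|\le(1+\theta)\,\sigma_{q+1}(E),$$
*where $\sigma_{q+1}$ is the $(q+1)$-st largest singular value.*

*Proof.* Let $\Xi=G^{1/2}\Omega$, so that $P$ projects onto the range of $E^p\Xi$. The columns of $\Xi$ have a covariance $\Sigma$ with $\frac14I\preceq\Sigma\preceq3I$. Let $\Theta\in\mathbb R^{m\times q}$ hold orthonormal eigenvectors for the $q$ eigenvalues of $E$ of largest modulus. Put $\Lambda=\Xi(\Theta^T\Xi)^{-1}\Theta^T$.

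Then $(I-P)E^p\Lambda=0$ and $\Theta^T(I-\Lambda)=0$. Hence
$$\|(I-P)E^p\|\le\|E^p(I-\Lambda)\|\le\sigma_{q+1}(E)^p\,\|I-\Lambda\|.$$
For a unit vector $u\in\ker P$, Jensen's inequality gives $|u^TEu|^p\le\|E^pu\|\le\|(I-P)E^p\|$. So (5) yields
$$\|E_+\|\le\|I-\Lambda\|^{1/p}\,\sigma_{q+1}(E).$$

By Markov's inequality, $\|\Xi\|^2\le6m^2/\delta$ except with probability $\delta/2$. Next, $\Theta^T\Xi=(\Theta^T\Sigma\Theta)^{1/2}\Gamma$ for a standard Gaussian $q\times q$ matrix $\Gamma$. The length of each row of $\Gamma^{-1}$ is distributed as $1/|\mathcal N(0,1)|$. A union bound gives $\|\Gamma^{-1}\|\le2q^{3/2}/\delta$ except with probability $\delta/2$.

Thus $\|I-\Lambda\|\le(m/\delta)^{O(1)}$, and its $p$-th root is at most $1+\theta$. ∎

A *block operation of width $q$* consists of $O(q)$ products, $O(M)$ multiplications of matrices of sizes at most $m\times m$ and $m\times q$, and $O(1)$ factorizations of order at most $q$.

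**Theorem 1.** *Let Assumption 1 hold and let $p=\lceil CM\log(mT/\delta)\rceil$. With probability at least $1-\delta$, Algorithm 1 returns an accurate $H_t$ for every $t\le T$. It performs*

- *$1+\tilde O(T\rho/\sqrt m)$ block operations of width $m$, and*
- *$\tilde O(T\rho/\sqrt q)$ block operations of width $q$, for each of at most $M$ widths $q\in[\rho^2,m)$.*

*In total it uses $\tilde O(m+T\rho\sqrt m)$ products with the matrices $G_t$.*

*Proof.* Let $e_t=\|G_t^{1/2}H_tG_t^{1/2}-I\|$. We show by induction that $e_t$ is at most $3\theta$ times the height of the stack. This gives $e_t\le3\theta M=\frac12$.

If $2^J$ divides $t$, then $e_t=0$. Otherwise, let $j$ and $s$ be as in Algorithm 1. The triangle inequality gives $\mathrm{dist}(G_s,G_t)\le2^j\rho$. So all but at most $q_j$ eigenvalues of $G_t^{1/2}G_s^{-1}G_t^{1/2}$ lie in $[\exp(-\theta),\exp(\theta)]$.

We also have $(1-e_s)G_s^{-1}\preceq H_s\preceq(1+e_s)G_s^{-1}$. By monotonicity of eigenvalues, $E=G_t^{1/2}H_sG_t^{1/2}-I$ satisfies
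$$\sigma_{q_j+1}(E)\le(1+e_s)\exp(\theta)-1\le e_s+2\theta\le1.$$

Since $H_{t-1}$ is accurate for $G_{t-1}$, we have $\frac14G_t^{-1}\preceq H_{t-1}\preceq3G_t^{-1}$. Apply Lemma 1 conditionally on the past, with failure probability $\delta/T$. It gives $e_t\le e_s+3\theta$. The stack at time $t$ is one higher than at time $s$, which completes the induction.

For the counts, note that $q_j\le2\cdot4^j\rho^2/\theta^2$. So the number of multiples of $2^j$ in $[1,T]$ is at most
$$T2^{-j}\le\frac{\sqrt2\,T\rho}{\theta\sqrt{q_j}}.$$
A step with $j<J$ takes $O(p)$ block operations of width $q_j$. A multiple of $2^J$ takes one of width $m\le q_J$. Multiplying by the widths and summing gives the number of products. ∎

**Theorem 2.** *Let $m\ge100$, $1\le\rho\le\sqrt m$ and $T\ge10\sqrt m/\rho$. There is a random sequence, drawn in advance and satisfying Assumption 1, with the following property. Any algorithm that sees the $G_t$ only through matrix-vector products, and returns accurate $H_0,\dots,H_T$ with probability at least $\frac12$, uses $\Omega(T\rho\sqrt m)$ products in expectation.*

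*Proof.* Let $r=\lfloor m/100\rfloor$ and $k=\lceil4\sqrt m/\rho\rceil$. Divide time into rounds of $2k$ steps. In each round, draw a new uniformly random orthogonal projector $\Pi$ of rank $r$. Use the matrices $I+(16^{i/k}-1)\Pi$, with $i$ rising from $0$ to $k$ and falling back to $0$. Assumption 1 holds because $k\ge4$ and $\sqrt r\log(16)/k\le\rho$.

Fix a round, the other projectors and the algorithm's random choices. Every product in this round is determined by a product with $\Pi$. Suppose the algorithm outputs $H$ for $G=I+15\Pi$ after fewer than $r$ such queries $v_i$.

The space $\mathcal K=\mathrm{span}\{v_i,\Pi v_i\}$ is $\Pi$-invariant, with $\dim\mathcal K<2r$ and $\dim\Pi\mathcal K<r$. So the range of $\Pi$ contains a unit vector $u\perp\mathcal K$.

Given the queries and answers, draw an independent copy $\Pi'$ of $\Pi$. Its conditional law is invariant under orthogonal maps that fix $\mathcal K$ pointwise. Hence
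$$\mathbf E[u^T\Pi'u]\le\frac r{m-2r}\le\frac1{98}.$$
If $H$ is accurate for both $G$ and $G'=I+15\Pi'$, then $G\preceq3G'$, which forces $u^T\Pi'u>\frac14$. This has probability below $\frac1{16}$. So the conditional probability that $H$ is accurate for $G$ is below $\frac14$.

Each complete round therefore uses at least $r$ products with probability at least $\frac14$. There are $\Omega(T\rho/\sqrt m)$ complete rounds. ∎

### 8.2 The barrier

Let $\|h\|_x^2=h^T\nabla^2\Psi(x)h$, with dual norm $\|\cdot\|_x^*$. Write $G'[h]$ for the derivative of $G$ at $x$ in direction $h$. The derivative bounds for $V$ below are known up to constants [14, 15]. We include the calculation because we need (12).

**Lemma 2.** *For strictly feasible $x$, and $Z=Z_x(h)$, we have $\nabla\Psi(x)^Th=-400\,\mathbf{Tr}(UZ)$ and*
$$400\,\mathbf{Tr}(UZ^2)\le\|h\|_x^2\le1200\,\mathbf{Tr}(UZ^2),\tag{11}$$
$$\|G^{-1/2}G'[h]G^{-1/2}\|_F\le\frac{\|h\|_x}{10\sqrt\gamma},\qquad\|G^{-1/2}G'[h]G^{-1/2}\|\le\frac{\|h\|_x}{10}.\tag{12}$$
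*Moreover, $\Psi$ is self-concordant and $\|\nabla\Psi(x)\|_x^*\le\sqrt\nu$.*

*Proof.* Choose an orthonormal basis of $\mathbb R^n$ in which $Z=\mathrm{diag}(z)$. Let $u_{ab}\in\mathbb R^m$ have entries $(Q_i)_{ab}$. Then $\sum_{a,b}u_{ab}u_{ab}^T=I$, and
$$\Gamma(s)\overset{\rm def}{=}G^{-1/2}G(x+sh)G^{-1/2}=\sum_{a,b}\frac{u_{ab}u_{ab}^T}{(1+sz_a)(1+sz_b)}.$$
At $s=0$, the coefficients of $u_{ab}u_{ab}^T$ in $\Gamma'$, $\Gamma''$ and $\Gamma'''$ are, respectively,
$$-(z_a+z_b),\qquad(z_a+z_b)^2+z_a^2+z_b^2,\qquad-6(z_a+z_b)(z_a^2+z_b^2).$$
Put
$$\zeta=\|Z\|,\qquad w=\mathbf{Tr}(WZ^2)=\sum_{a,b}z_a^2\|u_{ab}\|^2,\qquad y=\sum_{a,b}(z_a+z_b)^2\|u_{ab}\|^2\le4w.$$
The matrix with rows $u_{ab}^T$ has orthonormal columns, and $\Gamma'$ is the compression of a diagonal matrix by it. So $\|\Gamma'\|_F^2\le y$ and $\|\Gamma'\|\le2\zeta$. Also $\Gamma''\succeq0$, $\mathbf{Tr}\,\Gamma''=y+2w$ and $|\mathbf{Tr}\,\Gamma'''|\le24\zeta w$.

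Differentiating $\frac12\log\det\Gamma(s)$ at $s=0$ now gives
$$\begin{aligned}V'&=\tfrac12\mathbf{Tr}\,\Gamma'=-\mathbf{Tr}(WZ),\\ V''&=\tfrac12\big(\mathbf{Tr}\,\Gamma''-\|\Gamma'\|_F^2\big)\in[w,3w],\\ |V'''|&=\tfrac12\big|\mathbf{Tr}\big(\Gamma'''-3\Gamma'\Gamma''+2(\Gamma')^3\big)\big|\le\tfrac12(24+36+16)\zeta w=38\zeta w.\end{aligned}$$
For $F$ we have $F'=-\mathbf{Tr}\,Z$, $F''=\|Z\|_F^2$ and $|F'''|\le2\zeta F''$. The gradient formula and (11) follow.

By (11), $\zeta\le\|h\|_x/20$ and $\gamma w\le\|h\|_x^2/400$. These give (12), and also
$$|\Psi'''|\le38\zeta\|h\|_x^2\le2\|h\|_x^3.$$
The function $V$ is bounded below on bounded sets, because $G(x)\succeq\|S(x)\|^{-2}\mathcal A^*\mathcal A$. So $\Psi$ tends to infinity at the boundary and is self-concordant. Finally, Cauchy–Schwarz and (7) give
$$|\Psi'|\le400\sqrt{2n\,\mathbf{Tr}(UZ^2)}\le\sqrt\nu\,\|h\|_x.\qquad∎$$

We use the standard consequences of self-concordance [23, Section 4.1]. If $r=\|h\|_x<1$, then $x+h$ is strictly feasible and
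$$(1-r)\|\cdot\|_x\le\|\cdot\|_{x+h}\le\frac{\|\cdot\|_x}{1-r},\qquad\|\nabla\Psi(x+h)-\nabla\Psi(x)-\nabla^2\Psi(x)h\|_x^*\le\frac{r^2}{1-r}.\tag{13}$$

### 8.3 One iteration

Set $\beta=1/200$.

**Lemma 3.** *Let $H$ be accurate for $G(x)$, let $b\ge C\gamma m\log(mn/\delta)$ and let $p\ge C\log(mb/\delta)$. With probability at least $1-\delta$,*
$$\|g-\nabla\Psi(x)\|_x^*\le\frac\beta{200},\qquad200B\preceq\nabla^2\Psi(x)\preceq2400B,\qquad\tfrac1{24}\nabla^2\Psi(x)^{-1}\preceq K\preceq\nabla^2\Psi(x)^{-1}.\tag{14}$$

*Proof.* On $[-\frac12,\frac12]$, the binomial polynomial in (8) is within $2^{-p}$ of $(1+\lambda)^{-1/2}$. So $G^{1/2}v_k$ is Gaussian with covariance within $O(2^{-p})$ of $I$. Its total variation distance from $\mathcal N(0,I)$ is $O(\sqrt m\,2^{-p})$. At a cost of $\delta/3$ in probability, we treat all $b$ vectors as exactly standard Gaussian. Then
$$\hat U=\frac1b\sum_{k=1}^b(I+\gamma Z_k^2),\qquad Z_k=\sum_i\xi_{k,i}Q_i,$$
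where the $\xi_k$ are independent and uniform on the sphere of radius $\sqrt m$. In particular $\mathbf E[Z_k^2]=W$ and $\mathbf{Tr}\,Z_k^2=m$.

*The gradient.* The error $g-\nabla\Psi(x)$ is the average of independent, centered vectors $\eta_k$ given by
$$\eta_k^Th=-400\gamma\,\mathbf{Tr}\big((Z_k^2-W)Z_x(h)\big).$$
Let $\|h\|_x=1$. Then $\|Z_x(h)\|\le1/20$, so $\|\eta_k\|_x^*\le40\gamma m$. In the notation of Lemma 2,
$$\mathbf{Tr}\big(Z_k^2Z_x(h)\big)=-\tfrac12\xi_k^T\Gamma'\xi_k.$$
A quadratic form on this sphere has variance at most twice the squared Frobenius norm of its matrix. So (12) gives $\mathbf E[(\eta_k^Th)^2]\le800\gamma$. Summing over a basis that is orthonormal for $\|\cdot\|_x$ yields $\mathbf E[(\|\eta_k\|_x^*)^2]\le800\gamma m$.

The matrix Bernstein inequality [24], applied to vectors, now gives
$$\Pr\big[\|g-\nabla\Psi(x)\|_x^*\ge s\big]\le(m+1)\exp\Big(-\frac{bs^2}{\gamma m(1600+80s/3)}\Big).$$
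For $s=\beta/200$ this is at most $\delta/3$.

*The metric.* The matrices $U^{-1/2}(I+\gamma Z_k^2)U^{-1/2}$ are positive semidefinite, with mean $I$ and norm at most $1+\gamma m$. By the matrix Chernoff inequality [24], $\frac12U\preceq\hat U\preceq2U$ except with probability
$$2n\exp\big(-b/(8+8\gamma m)\big)\le\delta/3.$$
Together with (11), this proves the second claim.

It also gives $G\preceq B\preceq2\kappa G$, so the spectrum of $HB$ lies in $[\frac12,3\kappa]$. Thus $K$ is symmetric and $B^{-1}/4800\preceq K\preceq B^{-1}/2400$. The third claim follows from the second. ∎

**Lemma 4.** *Suppose that (14) holds and $\|\ell+\nabla\Psi(x)\|_x^*\le\beta$. Then $x_+=x-K(\ell+g)$ is strictly feasible and*
$$\|\ell+\nabla\Psi(x_+)\|_{x_+}^*\le0.98\beta.$$
*Moreover, the pair $G(x),G(x_+)$ satisfies Assumption 1 with $\rho=\gamma^{-1/2}$.*

*Proof.* Let $h=x_+-x$. By (14), $r=\|h\|_x\le1.005\beta$. With all derivatives taken at $x$,
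$$\ell+\nabla\Psi+\nabla^2\Psi\,h=(I-\nabla^2\Psi\,K)(\ell+\nabla\Psi)-\nabla^2\Psi\,K(g-\nabla\Psi).$$
So (13) and (14) give
$$\|\ell+\nabla\Psi(x_+)\|_{x_+}^*\le\frac1{1-r}\Big(\frac{23}{24}\beta+\frac\beta{200}+\frac{r^2}{1-r}\Big)\le0.98\beta.$$

By (13), $\|h\|_{x+sh}\le1$ for $s\in[0,1]$. Integrating (12) along the segment gives
$$\mathrm{dist}(G(x),G(x_+))\le\frac1{10\sqrt\gamma},\qquad e^{-1/10}G(x)\preceq G(x_+)\preceq e^{1/10}G(x).\qquad∎$$

### 8.4 Main result

**Assumption 2.** *We have $S(0)\succ0$, and a number $R\ge1$ is known such that $S(x)\preceq R\,S(0)$ for every feasible $x$.*

Any bounded feasible set with a known strictly feasible point has such an $R$, after a shift of the origin. Only $\log R$ enters the bounds.

**Theorem 3.** *Let Assumption 2 hold and let $\varepsilon,\delta\in(0,1)$. Set*
$$T=\lceil C\sqrt n\log(2nR/\varepsilon)\rceil,\qquad p=\lceil CM\log(mnT/\delta)\rceil,\qquad b=\lceil C\gamma m\log(mnT/\delta)\rceil.$$
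*With probability at least $1-\delta$, Algorithm 2 stops within $T$ iterations and returns a feasible $x$ and a dual solution $X$ with*
$$c^Tx-\mathrm{opt}\le\langle X,S(x)\rangle\le\varepsilon\,|\mathrm{opt}|.$$
*It uses $\tilde O(m+\sqrt n\,m^{2/3})$ products and*
$$\tilde O\big((m+\sqrt n\,m^{2/3})(n^{2.38}+N)+m^{2.38}\big)\tag{15}$$
*operations. In particular:*

1. *If $m\ge n^{3/2}$, it uses $\tilde O(m)$ products, and its cost is (2) up to logarithmic factors.*
2. *If $m\ge n^{7/4}$, it can also be run in $\tilde O(n^2m^{1.38})$ operations, whatever the value of $N$.*

*Proof.* **Centrality.** We show by induction that
$$\|\ell_t+\nabla\Psi(x_t)\|_{x_t}^*\le\beta.\tag{16}$$
As long as no random step has failed, Lemma 4 shows that the Hessians met so far satisfy Assumption 1. The induction in Theorem 1 then makes $H_t$ accurate, and Lemma 3 gives (14). Allow each of these two steps a conditional failure probability $\delta/(2T+2)$ per iteration. With probability at least $1-\delta$, none fails up to time $T$.

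At $t=0$, (16) follows from $\ell_0=-g_0$ and (14). For the inductive step, Lemma 4 leaves a slack of $0.02\beta=2\alpha$. So it suffices to check that $\|\ell_{t+1}-\ell_t\|_{x_{t+1}}^*\le2\alpha$.

For the two rescaling rules this holds because $\|\ell_t\|_{x_{t+1}}^*\le\beta+\sqrt\nu\le2\sqrt\nu$. For the change of phase, Assumption 2 gives
$$\nabla^2\Psi(x)\succeq G(x)\succeq R^{-2}G(0).$$
Thus $\|u\|_x^*\le R|u|_*$, and both $\ell_t$ and $\ell_{t+1}$ have norm at most $\alpha$.

**Number of iterations.** By (7) and (11), $\nabla^2\Psi(0)\preceq3\nu G(0)$. Hence $|\ell_0|_*\le\sqrt{3\nu}\cdot2\sqrt\nu\le4\nu$. Phase I reduces $|\ell_t|_*$ to $\alpha/R$, and Phase II raises it to $2\nu/\varepsilon$, by factors $1\mp\alpha/\sqrt\nu$. Together they take at most $T$ iterations.

**The certificate.** Drop the index $t$ at the last iterate. By (9) and the definition of $h$, every $v\in\mathbb R^m$ satisfies
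$$\tau\langle X,\mathcal Av\rangle=-g^Tv-400\,h^TBv=\tau c^Tv.$$
So $\langle A_i,X\rangle=c_i$.

By (14) and (16), $400\,h^TBh\le6(1.005\beta)^2<1$. Since $\hat U\succeq I$,
$$\|\hat U^{1/2}Z\hat U^{-1/2}\|\le\|\hat U^{1/2}Z\|_F=(h^TBh)^{1/2}<1.$$
Hence $0\preceq\hat U-\frac12(\hat UZ+Z\hat U)\preceq2\hat U$, and $X\succeq0$. As $\mathbf{Tr}\,\hat U=n+\gamma m\le2n$, we get
$$\langle X,S(x)\rangle\le2\nu/\tau\le\varepsilon|c|_*.$$
The ellipsoid $\{v:v^TG(0)v\le1\}$ is feasible, so $|c|_*\le|\mathrm{opt}|$.

**Products.** Since $T=\tilde O(\sqrt n)$, the work consists of the following block operations.

| Task | Width | Number, up to logarithms |
|---|---|---|
| First inverse and final solve | $m$ | $1$ |
| Tracking (Theorem 1) | at most $M+1$ values $q\in[1/\gamma,m]$ | $\sqrt{n/(\gamma q)}$ for each |
| Sampling (8) | $\lceil\gamma m\rceil$ | $\sqrt n$ |
| Forming $S$ and $g$, applying $K$ | $1$ | $\sqrt{n\kappa}$ |

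Because $\kappa\le2\gamma m$, the number of products is
$$\tilde O\big(m+\sqrt{nm/\gamma}+\sqrt n\,\gamma m\big)=\tilde O\big(m+\sqrt n\,m^{2/3}\big).$$

**Dense linear algebra.** Let $\omega(k)$ be the exponent of multiplying an $m\times m$ matrix by an $m\times m^k$ matrix. This function is convex and nondecreasing, with $\omega(0.5)<2.045$, $\omega(0.6)<2.095$ and $\omega(1)<2.38$ [25]. Let $\varphi$ be the piecewise linear function with
$$\varphi(0)=\varphi(0.5)=2.045,\qquad\varphi(0.6)=2.095,\qquad\varphi(1)=2.38.$$
It is convex, has slopes below $0.72$, and lies strictly above $\omega(\cdot)$.

Inversion, Cholesky factorization and the choice of independent columns for a positive semidefinite matrix of order $q$ take $O(q^{2.38})$ operations, by block elimination [26]. So a block operation of width $m^k$ costs $\tilde O(m^{\varphi(k)})$ apart from its products.

*Case $m\ge n^{3/2}$.* Here $\gamma=n/m$. Write $n=m^a$ with $\frac12\le a\le\frac23$. As powers of $m$, the last three rows of the table have exponents
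$$\max_{1-a\le k\le1}\Big(\frac{1-k}2+\varphi(k)\Big),\qquad\frac a2+\varphi(a),\qquad\frac32(1+a).$$
By convexity, and since $1-a\le a$, the first is at most the larger of $2.38$ and the second.

For $a\le0.58$, the second is at most $2.375$ and the third at most $2.37$. For $a\ge0.58$, both lie below $1+2.38a$, since this holds at $0.58$ and their slopes are below $2.38$. The total is therefore $\tilde O(m^{2.38}+mn^{2.38})$.

*Case $m<n^{3/2}$.* Here $\gamma=m^{-1/3}$. The tracking cost is largest at $k=\frac13$ or $k=1$, and is $\tilde O(\sqrt n\,m^{2.05})$. Sampling costs $\tilde O(\sqrt n\,m^{2.15})$, and the last row costs $\tilde O(nm^{11/6})$. Since $n>m^{2/3}$, each is $\tilde O(\sqrt n\,m^{2/3}n^{2.38})$. This proves (15) and claim 1.

*Dense data.* Applying $\mathcal A$ or $\mathcal A^*$ to $q$ arguments at once takes $\lceil n^2/m\rceil$ multiplications of an $m\times m$ matrix by an $m\times q$ matrix. If $m\ge n^{7/4}$, then $a<0.58$, so the dense linear algebra above totals $\tilde O(m^{2.38})$. The whole method then costs
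$$\tilde O\big(mn^{2.38}+(n^2/m)\,m^{2.38}\big)=\tilde O(n^2m^{1.38}).\qquad∎$$

**Remark (no interior point).** As in [11, 12], a starting point is unnecessary if small infeasibility is allowed. Consider
$$\max\{\langle\bar C,X\rangle:\ \mathcal A^*X=c,\ X\succeq0\},$$
scaled so that $\|\bar C\|\le1$ and some optimal $X_*$ has $\mathbf{Tr}\,X_*\le1$. With $\mu=4/\varepsilon$, minimize $c^Ty+s$ subject to
$$\mathcal Ay+sI-\bar C\succeq0,\qquad\mu I-\mathcal Ay\succeq0,\qquad s\ge0,\qquad\mu-s\ge0.$$
This program has order $2n+2$. It satisfies Assumption 2 around $(y,s)=(0,2)$ with $R=2\mu+1$. Its value is at least $\langle\bar C,X_*\rangle\ge-1$.

Theorem 3 with accuracy $\varepsilon/3$ gives multipliers $X_1,X_2\succeq0$ and $u,v\ge0$ such that
$$\mathcal A^*(X_1-X_2)=c,\qquad\mathbf{Tr}\,X_1+u-v=1,\qquad\langle\bar C,X_1\rangle-\mu(\mathbf{Tr}\,X_2+v)\ge\langle\bar C,X_*\rangle-\varepsilon.$$
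Since $\langle\bar C,X_1\rangle\le1+v$, it follows that $\mu\,\mathbf{Tr}\,X_2\le3$. So $\langle\bar C,X_1\rangle\ge\langle\bar C,X_*\rangle-\varepsilon$, and $|\langle A_i,X_1\rangle-c_i|\le\varepsilon\|A_i\|$ for every $i$.

## 9. Summary

With self-conditioning sketches and a dyadic memory, block BFGS tracks any sequence satisfying Assumption 1 with a near-optimal number of products and no dependence on the condition number. A small volumetric term makes the Hessians along an SDP central path such a sequence, with small drift. Under Assumption 2 and for $m\ge n^{3/2}$, the whole program is then solved for the cost (2) of one Hessian and its inverse, up to logarithms.

Two limitations remain. For $m<n^{3/2}$, our product count exceeds $m$ by the factor $\sqrt n/m^{1/3}$. The analysis also assumes exact arithmetic and does not address bit complexity.

## References

[1] R. M. Gower, D. Goldfarb and P. Richtárik (2016). Stochastic block BFGS: squeezing more curvature out of data. *ICML*.

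[2] R. M. Gower and P. Richtárik (2016). Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *arXiv:1602.01768*.

[3] R. M. Gower and J. Gondzio (2014). Action constrained quasi-Newton methods. *arXiv:1412.8045*.

[4] S. Gratton, A. Sartenaer and J. Tshimanga (2011). On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM J. Optim.*

[5] D. Kovalev, R. M. Gower, P. Richtárik and A. Rogozin (2020). Fast linear convergence of randomized BFGS. *arXiv:2002.11337*.

[6] D. Lin, H. Ye and Z. Zhang (2021). Explicit convergence rates of greedy and random quasi-Newton methods. *arXiv:2104.08764*.

[7] C. Liu, C. Chen and L. Luo (2023). Symmetric rank-$k$ methods. *arXiv:2303.16188*.

[8] A. Mokhtari and F. Patitucci (2026). Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. *arXiv:2610.40608*.

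[9] Y. T. Lee, A. Sidford and S. C. Wong (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*.

[10] H. Jiang, Y. T. Lee, Z. Song and S. C. Wong (2020). An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*.

[11] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan and Z. Song (2020). A faster interior point method for semidefinite programming. *FOCS*.

[12] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang (2022). Solving SDP faster: a robust IPM framework and efficient implementation. *FOCS*.

[13] P. M. Vaidya (1989). A new algorithm for minimizing convex functions over convex sets. *FOCS*.

[14] Y. Nesterov and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

[15] K. M. Anstreicher (2000). The volumetric barrier for semidefinite programming. *Math. Oper. Res.*

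[16] Y. T. Lee and A. Sidford (2015). Efficient inverse maintenance and faster algorithms for linear programming. *FOCS*.

[17] A. Laddha, Y. T. Lee and S. Vempala (2020). Strong self-concordance and sampling. *STOC*.

[18] M. B. Cohen, Y. T. Lee and Z. Song (2019). Solving linear programs in the current matrix multiplication time. *STOC*.

[19] Y. T. Lee and S. Vempala (2021). Tutorial on the robust interior point method. *arXiv:2108.04734*.

[20] N. Halko, P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness. *SIAM Review*.

[21] D. A. Spielman and N. Srivastava (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*

[22] R. Bhatia (2007). *Positive Definite Matrices*. Princeton University Press.

[23] Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

[24] J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

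[25] F. Le Gall and F. Urrutia (2018). Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. *SODA*.

[26] P. Bürgisser, M. Clausen and M. A. Shokrollahi (1997). *Algebraic Complexity Theory*, Chapter 16. Springer.
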